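\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Relaxing Instrument Exogeneity\\ without Index Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Instruments that are exogenous only given an unobserved confounder can still identify causal effects if that confounder has a proxy. Tien (2023) proved this by holding fixed an index of the instruments that is sufficient for the confounder. The argument gives nothing when the index is one-to-one, which can happen with two instruments and three confounder types. We show that the index need not be held fixed. With a strictly monotone first stage and a regular first stage disturbance, the proxy identifies the first stage up to an ambiguity that does not matter for causal effects. The proxy may affect both treatment and outcome. Common support can then be replaced by a linear spanning condition. For finitely many confounder types with overlapping outcome distributions, this condition is necessary and sufficient. Two instruments can be enough for any number of types, while a single instrument that shifts treatment monotonically is in general not. We also give an exact condition for separable outcome models, and identify marginal treatment effects of a binary treatment.

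\bigskip
\noindent\textbf{Keywords:} Instrumental Variables, Proxies, Nonseparable Models, Control Function, Marginal Treatment Effects
\end{abstract}

\section{Introduction}

A frequent objection to an instrumental variable (IV) is that it may be related to something unobserved that also moves the outcome. Tien (2023) offers an answer. The instruments $Z$ need only be exogenous given unobserved common confounders $U$, provided that some proxies $W$ are complete for $U$ and independent of $Z$ given $U$. The proxies reveal an index $T=\tau(Z)$ with $U\CI Z\mid T$, and IV methods are applied within the level sets of $T$. This identifies average effects when the outcome model is separable (Theorem 1 there) or the first stage is monotone (Theorem 3 there). The approach is also the subject of Tien's doctoral thesis.

Both theorems need the instruments to move the treatment while $T$ stays fixed. But $T$ must determine the whole conditional law of $U$. A confounder with three values can use up two instruments. So can a scalar normal confounder whose mean and variance both depend on $Z$. In this paper we remove the requirement.

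The starting point is that confounding acts through a \emph{linear space} of functions of $Z$, which can be far smaller than the space of all functions of $T$. In a separable model this is easy to exploit (theorem \ref{th:sep}). A nonseparable model poses an obstacle. To combine information across values of $T$, one must know which individuals share a first stage disturbance. Their conditional ranks do not tell us, because the first stage is itself confounded. Our main results overcome this obstacle.
\begin{enumerate}
\item Under a regularity condition, the first stage disturbance is identified up to increasing transformations that depend only on a coarser, often constant, control variable (theorem \ref{th:first}).
\item Average effects are then identified without common support given $T$, for discrete or continuous $U$ (theorem \ref{th:weights}). For finite $U$ with overlapping outcome laws we obtain a necessary and sufficient condition (theorem \ref{th:exact}).
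\item The method extends to marginal treatment effects of a binary treatment (theorem \ref{th:mte}), a task left open in the conclusion of Tien (2023).
\end{enumerate}
The regularity condition is a real cost: proposition \ref{pr:counter} shows that it cannot simply be deleted. It is not needed under Tien's common support condition, nor under a weakening of it (corollary \ref{co:nest}).

Several ingredients come from earlier work. Instrument functions that are orthogonal to the proxies appear in sections 5 and 6 of Tien (2023), and Miao, Shi and Tchetgen Tchetgen (2018) repair an invalid instrument with a negative control outcome. The sufficiency half of theorem \ref{th:sep} combines that idea with the null space argument of Severini and Tripathi (2006), and we claim no novelty for it. Once the first stage disturbance is known, what remains is a proximal learning problem (Miao, Geng and Tchetgen Tchetgen, 2018), and our weights are a version of the treatment bridge of Cui et al.\ (2024). Tien (2022) makes this reduction too, but obtains the disturbance either by assuming it independent of the instruments or from two first stage proxies with separate exclusion restrictions. We need neither.

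The control function is that of Imbens and Newey (2009). Replacing common support by a condition on a conditional second moment matrix is in the spirit of Newey and Stouli (2021), where linearity is a functional form assumption. Here it follows from the latent structure. Nagasawa (2018) builds a control function from a proxy for all confounders, and needs common support. Xu and Gretton (2023) use one proxy when the outcome is a deterministic function of treatment and confounder. Chalak (2019) and Dukes et al.\ (2022) allow invalid instruments by restricting how confounding of the outcome compares with confounding in an auxiliary variable or population. Yao and Yin (2026) use proxies to pass from local to average effects, with a valid instrument.

Returns to college, the application in Tien (2023), illustrate the gain. Test scores are the instruments, risky behaviour is a proxy for ability, and the treatment is binary. With heterogeneous returns, neither the separable nor the strictly monotone model fits. By theorem \ref{th:mte}, two scores can suffice for the average return, however many ability types there are.

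\section{Setup}

We observe $O=(Y,A,Z,W)$, which consists of a real outcome, a treatment, a vector of instruments and a vector of proxies. Unobserved variables take values in standard Borel spaces, and all functions are measurable. We call $U$ \emph{finite} if it takes finitely many values, each with positive probability. In that case $p_u(z)=\Pr(U=u\mid Z=z)$.

\begin{assumption}[Common confounding]\label{a:cc}\leavevmode
\begin{enumerate}
\item Exclusion: the potential outcomes $Y(a)$ do not depend on $z$, and $Y=Y(A)$.
\item Proxy exogeneity: $W\CI Z\mid U$.
\item Proxy relevance: if $m\in\cL_2(U)$ and $\E[m(U)\mid W]=0$, then $m(U)=0$.
\end{enumerate}
\end{assumption}

Exogeneity of the instruments given $U$ is stated with each model in section \ref{sec:id}. The target is
\[
\theta_0=\E\int Y(a)\,\pi(da),
\]
where $\pi$ is a known finite signed measure and $\E\int|Y(a)|\,|\pi|(da)<\infty$.

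\begin{definition}[Identification]
A structure is a joint law of the observed and unobserved variables, together with the structural functions. Two structures are equivalent if they give the same law of $O$. A quantity is identified under a list of assumptions if it has the same value in the true structure and in every equivalent structure that satisfies them.
\end{definition}

Equivalent structures may have different confounders, with different numbers of values. We mark the objects of a competing structure with a tilde.

For comparison, we recall the conditions of Tien (2023). An index $T=\tau(Z)$ is \emph{sufficient} if $U\CI Z\mid T$. With $V=F_{A|Z}(A\mid Z)$, Theorems 1 and 3 of that paper respectively require a sufficient index such that
\begin{align}
&\E[\ell(A,T)\mid Z]=0 \text{ implies } \ell=0, \text{ for } \ell\in\cL_2(A,T), \label{eq:oldcomp}\\
&|\pi|\ll P_{A|V,T} \text{ almost surely}. \label{eq:oldsupp}
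\end{align}
We write common support as absolute continuity so that the integrals of conditional expectations are well defined. If $T$ determines $Z$, then \eqref{eq:oldcomp} fails unless $A$ is a function of $Z$, and \eqref{eq:oldsupp} fails for every nonzero $\pi$ without atoms.

\section{Learning the Confounding Structure}\label{sec:learn}

This section extracts two objects from the law of $(Z,W)$. The first is a linear space that contains all confounding. The second is the part of the index that we still condition on.

\subsection{Learning a Control Space}

Define the \emph{control space} and its orthogonal complement in $\cL_2(Z)$:
\[
\cS=\overline{\{\E[q(W)\mid Z]:q\in\cL_2(W)\}},\qquad
\cN=\cS^\perp=\{\phi\in\cL_2(Z):\E[\phi(Z)\mid W]=0\}.
\]

\begin{lemma}\label{l:space}
Under assumption \ref{a:cc}, $\cN=\{\phi\in\cL_2(Z):\E[\phi(Z)\mid U]=0\}$, and $\cS$ is the closure of $\{\E[m(U)\mid Z]:m\in\cL_2(U)\}$. An index $T$ is sufficient if and only if $\cS\subseteq\cL_2(T)$.
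\end{lemma}

This is a linear form of Lemmas 1 and 2 of Tien (2023). Conditioning on $T$ discards all of $\cL_2(T)$, although only $\cS$ is contaminated.

If $U$ is finite, $\cS$ is spanned by the $p_u$. We then fix Borel sets $B_1,\dots,B_r$ such that the observable functions $s_j(z)=\Pr(W\in B_j\mid Z=z)$ form a basis of $\cS$, and write
\[
s=(s_1,\dots,s_r)^\top,\qquad \bar s=\E[s(Z)].
\]

\subsection{Residual Control Variable}

Let $\cM=\{\delta\in\cL_\infty(Z):\delta\cS\subseteq\cS\}$ be the set of multipliers of $\cS$. Let $\overline{\cN}$ be the closure of $\cN$ in $\cL_1(Z)$.

\begin{lemma}\label{l:core}
There is a real variable $C=c(Z)$, determined by the law of $(Z,W)$, with $\cM=\cL_\infty(C)$. Under assumption \ref{a:cc}, $\E[\phi(Z)\mid U,C]=0$ for all $\phi\in\overline{\cN}$, and $C$ is a function of every sufficient index. If $U$ is finite, so is $C$.
\end{lemma}

If $\cS=\cL_2(T)$, we can take $C=T$. At the other extreme, suppose $U$ is finite and the $p_u$ are continuous on a connected support. Every indicator in $\cM\subseteq\cS$ then has a continuous version. So $C$ is constant, even if $T$ determines $Z$.

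\section{Point Identification}\label{sec:id}

We treat in turn a separable outcome, a strictly monotone first stage and a binary treatment.

\subsection{Linearly separable outcome model}

\begin{assumption}[Separable outcome]\label{a:sep}
$Y(a)=k_0(a)+\varepsilon$, where $k_0(A)$ and $\varepsilon$ are square integrable, $\E[\varepsilon]=0$, and $\E[\varepsilon\mid Z,U]=\E[\varepsilon\mid U]$. Also, $\pi$ has a square integrable density with respect to $P_A$.
\end{assumption}

Let $\mathcal D=\{\Delta\in\cL_2(A):\E[\Delta(A)]=0,\ \E[\Delta(A)\mid Z]\in\cS\}$.

\begin{theorem}[Separable model]\label{th:sep}
Under assumptions \ref{a:cc} and \ref{a:sep}, $\theta_0$ is identified if
\begin{equation}\label{eq:sep}
\textstyle\int\Delta\,d\pi=0\quad\text{for all }\Delta\in\mathcal D.
\end{equation}
Condition \eqref{eq:sep} is also necessary when $U$ is finite and, for some $\kappa>0$, almost surely
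\[
\min_u\Pr(U=u\mid O)\ge\kappa,\qquad \E\big[\,|Y-\E[Y\mid A,Z,W]|\ \big|\ Z\big]\ge\kappa,\qquad \kappa P_{A|Z}\le P_A .
\]
\end{theorem}

Tien's condition implies \eqref{eq:sep}. Indeed, for $\Delta\in\mathcal D$, lemma \ref{l:space} and \eqref{eq:oldcomp} show that $\Delta(A)$ equals a mean zero function of $T$. Now integrate this identity against $\pi\otimes P_T$, which Tien's formula presumes to be dominated by $P_{A,T}$.

The converse implication fails. Let $A$ and $U$ be binary, and let $Z$ take three values with distinct $p_1(z)$. Every sufficient index determines $Z$. Yet $\mathcal D=\{0\}$ unless $\E[A\mid Z]$ is affine in $p_1(Z)$.

\subsection{First stage monotonicity}

\begin{assumption}[Nonseparable model]\label{a:mono}
$Y(a)=g(a,\varepsilon)$ and $A=h(Z,\eta)\in\R$, where:
\begin{enumerate}
\item $(\varepsilon,\eta,W)\CI Z\mid U$;
\item $\eta$ takes values in $(0,1)$ and has a positive density there given each value of $U$;
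\item $h(z,\cdot)$ is strictly increasing.
\end{enumerate}
\end{assumption}

The disturbance $\varepsilon$ has arbitrary dimension and may contain $U$ and $W$. Both may also affect the treatment through $\eta$. Tien (2023) lists the independences in part 1 separately. Joint independence of $(\varepsilon,\eta)$ is the usual control function condition, and we add $W$ to it.

Write $G_B(u,e)=\Pr(\eta\le e,W\in B\mid U=u)$ for Borel sets $B$. Any one of the following three cases will do. The chosen case is imposed on all structures being compared.

\begin{assumption}[Regular first stage disturbance]\label{a:reg}\leavevmode
\begin{enumerate}
\item[(a)] $U$ is finite, the support of $Z$ is connected, the $p_u$ are continuous on it, and each $G_B(u,\cdot)$ is real analytic on $(0,1)$.
\item[(b)] $U$ is finite, and each $G_B(u,\cdot)$ is continuously differentiable on $[0,1)$. For every $e\in[0,1)$, if $\sum_u m(u)\,\partial_eG_B(u,e)=0$ for all $B$, then $m=0$.
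\item[(c)] $U$ is arbitrary, and $\eta$ has a density $f(e\mid u,w)$ given $(U,W)$. These densities are holomorphic in $e$ on a common complex neighbourhood of $[0,1)$. Uniformly in $(u,w)$, they are bounded on its compact subsets and bounded away from zero on compact subsets of $[0,1)$. If $m\in\cL_2(U)$ and $\E[m(U)f(0\mid U,W)\mid W]=0$, then $m(U)=0$.
\end{enumerate}
\end{assumption}

Case (a) needs no completeness beyond assumption \ref{a:cc} and covers normal disturbances. Case (b) needs no analyticity and allows discrete instruments, but asks that $W$ stay complete for $U$ given $\eta$. Case (c) allows continuous confounders. The last two cases restrict the lower tail of $\eta$: they allow bounded location shifts of a logistic error, but not shifts of a normal one. No case imposes smoothness on $g$ or $h$.

By monotonicity, $\eta$ is a function of $(A,Z)$, but an unknown one. By lemma \ref{l:space}, the true curves $z\mapsto h(z,e)$ have the observable property
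\[
\Pr(A\le h(Z,e),\,W\in B\mid Z)\in\cS\quad\text{for all }B.
\]
The next theorem rests on showing that competing first stages cannot share this property, except by relabelling the curves within each value of $C$.

\begin{theorem}[First stage identification]\label{th:first}
Let two equivalent structures satisfy assumptions \ref{a:cc}, \ref{a:mono} and \ref{a:reg}. Regard $\eta$ and $\tilde\eta$ as functions of $(A,Z)$. Then $\eta=\bar\psi(C,\tilde\eta)$, where $\bar\psi(C,\cdot)$ is almost surely strictly increasing. Hence $F_{\eta|C}(\eta\mid C)$ is identified.
\end{theorem}

The remaining ambiguity is harmless, because the true first stage can be used inside every competing structure.

\begin{lemma}\label{l:transfer}
In the setting of theorem \ref{th:first}, let $J=(\tilde U,C)$. In the competing structure, $A=h(Z,\eta)$, $(\tilde\varepsilon,\eta)\CI Z\mid J$, and $\eta$ has a density given $J$. If the two structures coincide, this holds without assumption \ref{a:reg}.
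\end{lemma}

We turn to relevance, which is required of the true structure only. Common support asks that every value of $T$ occur among individuals with given $(A,\eta)$. We ask only that these individuals can be reweighted, with weights of either sign, to reproduce the population law of the proxies.

\begin{assumption}[Balancing weights]\label{a:bal}
There is a function $\omega$ with $\E|\omega(Z,\eta)|<\infty$ such that, for almost every $e\in(0,1)$ and every $a\in\R$,
\[
\phi_{e,a}(Z):=\omega(Z,e)\one\{h(Z,e)\le a\}-\pi((-\infty,a])\in\overline{\cN}.
\]
\end{assumption}

For square integrable $\omega(\cdot,e)$, the condition is simply $\E[\phi_{e,a}(Z)\mid W]=0$.

\begin{theorem}[Identification of average effects]\label{th:weights}
Let assumptions \ref{a:cc}, \ref{a:mono} and \ref{a:bal} hold. For every bounded function $b$,
\begin{equation}\label{eq:ipw}
\E\int b(Y(a))\,\pi(da)=\E[\omega(Z,\eta)\,b(Y)].
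\end{equation}
If assumption \ref{a:reg} also holds, these quantities and $\theta_0$ are identified under assumptions \ref{a:cc}, \ref{a:mono} and \ref{a:reg}.
\end{theorem}

Some weights can be written down without knowing the first stage. For them, regularity is unnecessary.

\begin{corollary}\label{co:nest}
Let $T$ be a sufficient index, and let $\chi\in\cL_2(T)$ satisfy $\E[\chi(T)\mid W]=1$. If \eqref{eq:oldsupp} holds on the event $\chi(T)\ne0$, then $\theta_0$ is identified under assumptions \ref{a:cc} and \ref{a:mono} alone.
\end{corollary}

The choice $\chi=1$ gives Theorem 3 of Tien (2023) for this model.

For finite $U$ we can say exactly how much instrument variation is needed. Let
\[
\Sigma(a,e)=\E[s(Z)s(Z)^\top\mid A=a,\eta=e].
\]
The \emph{spanning condition} is
\begin{equation}\label{eq:span}
|\pi|\otimes\Leb\ll P_{A,\eta},\qquad \bar s\in\operatorname{range}\Sigma(a,e)\ \text{ for }|\pi|\otimes\Leb\text{-almost every }(a,e),
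\end{equation}
where $\Leb$ is Lebesgue measure on $(0,1)$. We say that \emph{outcomes overlap} if there are probability laws $\nu_0,\nu_1$ with different finite means, and a function $\kappa>0$, such that
\[
\Pr(Y(a)\in\cdot\,,U=u\mid\eta=e,W=w)\ge\kappa(a,e,w)(\nu_0+\nu_1)\quad\text{for all }a,e,w,u.
\]
This excludes cases where the observables reveal $U$. It holds if every type has positive probability given $(\eta,W)$ and $Y(a)$ has a continuous positive density given $(\eta,W,U)$.

\begin{theorem}[Exact condition]\label{th:exact}
Let assumptions \ref{a:cc} and \ref{a:mono} hold with $U$ finite.
\begin{enumerate}
\item Under these assumptions and \ref{a:reg}(a) or (b), $\theta_0$ is identified if \eqref{eq:span} holds. More precisely, for bounded $b$ the equation
\begin{equation}\label{eq:reg}
\E[b(Y)\mid Z,\eta]\,f_{\eta|Z}(\eta\mid Z)=s(Z)^\top\beta(A,\eta)
\end{equation}
has a solution $\beta$, and every solution satisfies
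\[
\E\int b(Y(a))\,\pi(da)=\iint\bar s^\top\beta(a,e)\,de\,\pi(da).
\]
\item If outcomes overlap and \eqref{eq:span} fails, some equivalent structure satisfying assumptions \ref{a:cc} and \ref{a:mono} has the same $h$, the same law of $(Z,U,\eta,W)$, and a different $\theta_0$.
\end{enumerate}
\end{theorem}

With regularity and overlap, then, $\theta_0$ is identified if and only if \eqref{eq:span} holds. Knowing the first stage in advance would not identify any additional average effect.

\begin{corollary}[One instrument]\label{co:one}
In the setting of theorem \ref{th:exact}, let outcomes overlap and let $\Pr(s(Z)=\bar s)=0$. If $Z$ is scalar and each $h(\cdot,e)$ is strictly monotone, then $\theta_0$ is not identified for any $\pi\ne0$.
\end{corollary}

Some restriction like assumption \ref{a:reg} is unavoidable in part 1 of theorem \ref{th:exact}.

\begin{proposition}\label{pr:counter}
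There are a measure $\pi$ and a structure with binary $U$, satisfying assumptions \ref{a:cc}, \ref{a:mono} and condition \eqref{eq:span}, for which $\theta_0$ is not identified under assumptions \ref{a:cc} and \ref{a:mono} alone.
\end{proposition}

\subsection{Binary treatment}

We now replace strict monotonicity by the selection model of Heckman and Vytlacil (2005).

\begin{assumption}[Threshold crossing]\label{a:bin}
Parts 1 and 2 of assumption \ref{a:mono} hold, $\eta$ is uniform, and $Y(0),Y(1)$ are integrable. The treatment is $A=\one\{\eta\le\rho(Z)\}$, where $\rho$ is a continuous function from the support of $Z$ to $[0,1]$.
\end{assumption}

Because $Z$ and $\eta$ are dependent, $\rho$ differs from the observed propensity score, and even its level sets are unknown. Let $\mathrm{MTE}(e)=\E[Y(1)-Y(0)\mid\eta=e]$.

\begin{theorem}[Marginal treatment effects]\label{th:mte}
Let $I\subseteq(0,1)$ be an open interval. Suppose that, for each $e\in I$, the set $\{\rho=e\}$ has a connected subset $L_e$ with $\bar s\in\operatorname{span}\{s(z):z\in L_e\}$. Under assumptions \ref{a:cc}, \ref{a:reg}(a) and \ref{a:bin}, $\mathrm{MTE}$ is identified almost everywhere on $I$. If $\bar s=\sum_i\lambda_is(z_i)$ with $z_i\in L_e$, then
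\begin{equation}\label{eq:mte}
e=\sum_i\lambda_i\E[A\mid Z=z_i],\qquad
\E[Y(0)]+\int_0^e\mathrm{MTE}(v)\,dv=\sum_i\lambda_i\E[Y\mid Z=z_i],
\end{equation}
with continuous versions of the regressions. If $I=(0,1)$, the average treatment effect is identified.
\end{theorem}

\section{Examples with Two Instruments}\label{sec:ex}

In both examples the proxy may affect treatment and outcome, and the outcome equation is unrestricted. Every sufficient index determines $Z$, so \eqref{eq:oldcomp} and \eqref{eq:oldsupp} are unavailable. The parametric forms describe only the true structure and are not known to the researcher.

\subsection{Linear model with many confounder types}

Let $U$ be finite, with any number of values, and let
\[
Z=\gamma_U+\varepsilon_Z\in\R^2,\qquad W=\mu_U+\varepsilon_W\in\R,\qquad A^*=\zeta^\top Z+\alpha_U+\upsilon W+\varepsilon_A .
\]
The three errors are standard normal and independent of each other and of $U$. Let $Y(a)=g(a,\varepsilon)$, with $(\varepsilon,U,\varepsilon_W,\varepsilon_A)$ independent of $\varepsilon_Z$.

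\begin{corollary}\label{co:lin}
Suppose the $\mu_u$ are distinct, the $\gamma_u$ do not lie on one line, $\zeta\ne0$, and no difference $\gamma_u-\gamma_{u'}$ with $u\ne u'$ is a multiple of $\zeta$. Then every sufficient index determines $Z$, and assumption \ref{a:reg}(a) holds. If $A=A^*$, theorem \ref{th:exact} identifies $\theta_0$ for every $\pi$ with a Lebesgue density. If $A=\one\{A^*\ge0\}$, theorem \ref{th:mte} identifies $\mathrm{MTE}$ and the average treatment effect.
\end{corollary}

\subsection{Continuous confounder}

Let $Z_1\sim N(0,2)$ and $Z_2\sim N(0,1)$ be independent. With $\Phi$ the standard normal distribution function and $\sigma^2=1+\Phi$, let
\[
U\mid Z\sim N(Z_1,\sigma^2(Z_2)),\qquad W=U+\varepsilon_W,\qquad A=Z_2+\tanh W+\varepsilon_A .
\]
Here $\varepsilon_W$ is standard normal, $\varepsilon_A$ is standard logistic, and they are independent of each other and of $(Z,U)$. Let $Y(a)=g(a,\varepsilon)$ with $(\varepsilon,\varepsilon_W,\varepsilon_A)\CI Z\mid U$.

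\begin{corollary}\label{co:cont}
Every sufficient index determines $Z$, and assumption \ref{a:reg}(c) holds. Theorem \ref{th:weights} identifies $\theta_0$ for every $\pi$ with a bounded, compactly supported Lebesgue density.
\end{corollary}

\section{Conclusion}

Instruments with common confounders can identify causal effects even when no variation is left after conditioning on a sufficient index. For finitely many confounder types, under regularity and overlap, identification depends exactly on whether the instrument values leading to a given treatment at a given disturbance span the population law of the proxies.

Our necessity results and the binary treatment result are limited to finite confounders. For continuous confounders, we do not know whether the analyticity in assumption \ref{a:reg}(c) can be weakened to differentiability. We have not studied estimation.

\section*{References}
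\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chalak, K. (2019). Identification of average effects under magnitude and sign restrictions on confounding. \emph{Quantitative Economics} 10, 1619--1657.
\item Cui, Y., H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association} 119, 1348--1359.
\item Dukes, O., D. Richardson, Z. Shahn, J. Robins and E. Tchetgen Tchetgen (2022). Using negative controls to identify causal effects with invalid instrumental variables. arXiv:2204.04119.
\item Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\item Imbens, G. and W. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.
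\item Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\item Miao, W., X. Shi and E. Tchetgen Tchetgen (2018). A confounding bridge approach for double negative control inference on causal effects. arXiv:1808.04945.
\item Nagasawa, K. (2018). Treatment effect estimation with noisy conditioning variables. arXiv:1811.00667.
\item Newey, W. and S. Stouli (2021). Control variables, discrete instruments, and identification of structural functions. \emph{Journal of Econometrics} 222, 73--88.
\item Severini, T. and G. Tripathi (2006). Some identification issues in nonparametric linear models with endogenous regressors. \emph{Econometric Theory} 22, 258--278.
\item Tien, C. (2022). Instrumented common confounding. arXiv:2206.12919.
\item Tien, C. (2023). Relaxing instrument exogeneity with common confounders. arXiv:2301.02052.
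\item Tien, C. \emph{Identification and Estimation with Deconfounded Instruments}. Doctoral thesis, University of Cambridge, repository handle 1810/373326.
\item Xu, L. and A. Gretton (2023). Kernel single proxy control for deterministic confounding. arXiv:2308.04585.
\item Yao, Z. and G. Yin (2026). Bridging local and population causal effects: a proximal instrumental variable approach. arXiv:2609.22383.
\end{list}

\section{Proofs}

\subsection*{Section \ref{sec:learn} proofs}

\begin{proof}[Proof of lemma \ref{l:space}]
Proxy exogeneity gives $\E[\phi(Z)\mid W]=\E[\E[\phi(Z)\mid U]\mid W]$. By proxy relevance, this vanishes if and only if $\E[\phi(Z)\mid U]=0$. Taking orthogonal complements gives the description of $\cS$. Finally, $U\CI Z\mid T$ holds if and only if every $\E[m(U)\mid Z]$ is a function of $T$.
\end{proof}

\begin{proof}[Proof of lemma \ref{l:core}]
The set $\cM$ is an algebra containing the constants. It is closed under bounded almost sure convergence, since $\cS$ is closed. By the functional monotone class theorem, it consists of all bounded functions measurable for the $\sigma$-field it generates. As $\cL_1(Z)$ is separable, this $\sigma$-field is generated up to null sets by countably many events, and hence by one real variable $C$.

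Multiplication by $\delta\in\cM$ is self-adjoint, so it preserves $\cN=\cS^\perp$. By lemma \ref{l:space}, $\E[\phi(Z)\delta(Z)m(U)]=0$ for $\phi\in\cN$ and bounded $m$. Thus $\E[\phi(Z)\mid U,C]=0$, and this passes to $\cL_1$ limits. Since $1\in\cS$, we have $\cM\subseteq\cS$. The last two claims now follow from lemma \ref{l:space}.
\end{proof}

\subsection*{Section 4.1 proofs}

\begin{proof}[Proof of theorem \ref{th:sep}]
By lemma \ref{l:space}, the structural function $k$ of any equivalent structure satisfies $\E[Y-k(A)]=0$ and $\E[Y-k(A)\mid Z]\in\cS$. So $k-k_0\in\mathcal D$, and \eqref{eq:sep} gives $\int k\,d\pi=\theta_0$.

For necessity, take $\Delta\in\mathcal D$ with $\int\Delta\,d\pi\ne0$, and write $\E[\Delta(A)\mid Z]=\sum_ud_up_u(Z)$. Put
\[
R=Y-\E[Y\mid A,Z,W],\qquad \xi=\operatorname{sgn}R-\E[\operatorname{sgn}R\mid A,Z,W],
\]
\[
\ell_u(Z)=\frac{\E[\Delta(A)\one\{U=u\}\mid Z]-d_up_u(Z)}{\E[|R|\mid Z]}.
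\]
The $\ell_u$ are bounded and sum to zero, and $|\xi|\le2$. For small $t>0$ we can therefore define $\tilde U$ by
\[
\Pr(\tilde U=u\mid O)=\Pr(U=u\mid O)+t\xi\ell_u(Z).
\]
Since $\E[\xi\mid A,Z,W]=0$, the vectors $(A,Z,W,\tilde U)$ and $(A,Z,W,U)$ have the same law. So the proxy conditions hold for $\tilde U$.

Let $\tilde k=k_0+t\Delta$ and $\tilde\varepsilon=\varepsilon-t\Delta(A)$. Then $\E[\tilde\varepsilon]=0$ and $\E[\xi\tilde\varepsilon\mid Z]=\E[|R|\mid Z]$. Hence
\[
\E[\tilde\varepsilon\one\{\tilde U=u\}\mid Z]
=\E[\tilde\varepsilon\one\{U=u\}\mid Z]+t\ell_u(Z)\E[|R|\mid Z]
=p_u(Z)\big(\E[\varepsilon\mid U=u]-td_u\big).
\]
So $\E[\tilde\varepsilon\mid Z,\tilde U]$ depends only on $\tilde U$. This equivalent structure satisfies assumption \ref{a:sep} and has target $\theta_0+t\int\Delta\,d\pi\ne\theta_0$.
\end{proof}

\subsection*{Section 4.2 proofs}

\begin{proof}[Proof of theorem \ref{th:first}]
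Let
\[
H_B(z,e)=\int G_B(u,e)\,P_{U|Z}(du\mid z)=\Pr(\eta\le e,W\in B\mid Z=z),
\]
and write $F(z,e)$ for $H_B(z,e)$ when $B$ is the whole space. By lemma \ref{l:space}, $H_B(\cdot,e)$ and $\tilde H_B(\cdot,e)$ lie in $\cS$. Both $F(z,\cdot)$ and $\tilde F(z,\cdot)$ have positive densities. Strict monotonicity gives $V=F(Z,\eta)=\tilde F(Z,\tilde\eta)$, which expresses both disturbances as functions of $(A,Z)$.

Define $\psi$ by $F(z,\psi(z,v))=\tilde F(z,v)$. Each $\psi(z,\cdot)$ is an increasing homeomorphism of $[0,1]$, and $\eta=\psi(Z,\tilde\eta)$. The events $\{\tilde\eta\le v\}$ and $\{\eta\le\psi(Z,v)\}$ coincide. So, for all $v$ and $B$,
\begin{equation}\label{eq:key}
H_B(Z,\psi(Z,v))=\tilde H_B(Z,v)\in\cS .
\end{equation}
We show in each case that $\psi(\cdot,v)\in\cM$ for every $v\in(0,1)$. Applying this to rational $v$ and using continuity then gives $\psi(Z,\cdot)=\bar\psi(C,\cdot)$ almost surely, which proves the theorem.

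\medskip
\emph{Case (a).} We use continuous versions of the elements of $\cS$. The function $\psi$ is jointly continuous, so \eqref{eq:key} holds at every point of the support of $Z$. Define $r\times r$ matrices $\Gamma(e)$ by
\[
(H_{B_j}(z,e))_{j\le r}=\Gamma(e)s(z),
\]
and define $\tilde\Gamma(v)$ likewise. Both are continuous on $[0,1]$ and analytic on $(0,1)$. Both equal zero at $0$ and the identity at $1$. Let
\begin{equation}\label{eq:det}
D(e,v)=\det\big(\Gamma(e)-\tilde\Gamma(v)\big).
\end{equation}
As $1\in\cS$, the vector $s(z)$ is never zero. So \eqref{eq:key} gives $D(\psi(z,v),v)=0$.

The analytic function $D(0,\cdot)$ tends to $(-1)^r$ at $1$, so it has only countably many zeros. Take any other $v$. Then $D(\cdot,v)$ is analytic on $(0,1)$ with a nonzero limit at $0$, so it too has only countably many zeros. The continuous function $\psi(\cdot,v)$ maps a connected set into these zeros, so it is constant. By continuity in $v$, it is constant for every $v$.

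\medskip
\emph{Case (b).} Let $\Pi$ be the orthogonal projection onto $\cN$. We first show that for any finite spanning set $x_1,\dots,x_n$ of $\cS$ there is $\gamma>0$ with
\begin{equation}\label{eq:gap}
\sum_i\|\Pi(\delta x_i)\|_2\ge\gamma\|\delta\|_2\quad\text{for all }\delta\in\cL_2(Z)\text{ with }\E[\delta\mid C]=0.
\end{equation}
Otherwise there are unit vectors $\delta_k$ with $\E[\delta_k\mid C]=0$ and $\Pi(\delta_kx)\to0$ for every $x\in\cS$. Take $x=1$. As $\cS$ has finite dimension, a subsequence converges to a unit vector $\delta\in\cS$. Elements of $\cS$ are bounded, so $\delta$ is bounded and $\Pi(\delta x)=0$ for all $x\in\cS$. Thus $\delta\in\cM$ and $\delta=\E[\delta\mid C]=0$, a contradiction.

Next, $v\mapsto\psi(\cdot,v)$ is continuous in the supremum norm. Indeed, each increment of $F(z,\cdot)$ is at least the smallest corresponding increment of the finitely many $F_{\eta|U=u}$, and each increment of $\tilde F(z,\cdot)$ is at most the largest one of the $F_{\tilde\eta|\tilde U=u}$. The set
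\[
\mathcal V=\{v\in[0,1):\psi(\cdot,v)\in\cM\}
\]
is therefore closed in $[0,1)$. It contains $0$, so it suffices to show that it is open in $[0,1)$.

Fix $v_0\in\mathcal V$ and one of the finitely many values $c$ of $C$. On $\{C=c\}$, $\psi(Z,v_0)$ equals a constant $e_0\in[0,1)$. By assumption \ref{a:reg}(b), the vectors $(\partial_eG_B(u,e_0))_u$ span the whole space. So there is a finite family $\mathcal B$ of sets for which the functions $x_B=\partial_eH_B(\cdot,e_0)$ span $\cS$. For $v$ near $v_0$, put
\[
\bar e=\E[\psi(Z,v)\mid C=c],\qquad \delta=\one\{C=c\}(\psi(Z,v)-\bar e).
\]
By \eqref{eq:key} and $\one\{C=c\}\in\cM$, the function
\[
\one\{C=c\}\big[H_B(Z,\psi(Z,v))-H_B(Z,\bar e)\big]
\]
lies in $\cS$. By the mean value theorem it differs from $\delta x_B$ by at most $\epsilon(v)|\delta|$, where $\epsilon(v)\to0$ as $v\to v_0$, uniformly in $z$ and $B\in\mathcal B$. So \eqref{eq:gap} gives
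\[
\gamma\|\delta\|_2\le|\mathcal B|\,\epsilon(v)\|\delta\|_2 .
\]
Hence $\delta=0$ for all $v$ near $v_0$. Doing this for each $c$ shows that $\mathcal V$ is open.

\medskip
\emph{Case (c).} The uniform bounds show that $H_B(z,\cdot)$ is analytic on $[0,1)$, including at $0$, and can be differentiated under the integral. Its Taylor coefficients at $0$ are
\[
t_{B,j}(z)=\frac1{j!}\,\E\big[\one\{W\in B\}\,\partial_e^{j-1}f(0\mid U,W)\ \big|\ Z=z\big],\qquad j\ge1.
\]
They are bounded, and they lie in $\cS$ by $W\CI Z\mid U$ and lemma \ref{l:space}.

The functions $t_{B,1}$ span a dense subspace of $\cS$. To see this, let $\phi$ be orthogonal to all of them, and put $m(U)=\E[\phi(Z)\mid U]$. Then $\E[m(U)f(0\mid U,W)\mid W]=0$. So $m=0$ and $\phi\in\cN$.

By the inverse function theorem, $\psi(z,\cdot)$ is analytic on $[0,1)$. Write its expansion at $0$ as $\sum_{n\ge1}d_n(z)v^n$. The density bounds give $v_1>0$ such that $\psi(z,v)\le1/2$ for all $z$ and all $v\le v_1$. Cauchy's estimates and the lower bound on $\partial_eF$ then bound each derivative of $\psi(z,\cdot)$ and of $H_B(z,\psi(z,\cdot))$ on $[0,v_1]$, uniformly in $z$. In particular, each $d_n$ is bounded.

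For $\phi\in\cN$, \eqref{eq:key} gives $\E[\phi(Z)H_B(Z,\psi(Z,v))]=0$. We may differentiate this $n$ times at $v=0$ under the expectation. The result is
\[
d_nt_{B,1}+\sum_{j=2}^nt_{B,j}\sum_{\substack{n_1+\dots+n_j=n\\ n_1,\dots,n_j\ge1}}d_{n_1}\cdots d_{n_j}\ \in\ \cS .
\]
Suppose $d_1,\dots,d_{n-1}\in\cM$, which is vacuous for $n=1$. As $\cM$ is an algebra, the double sum lies in $\cS$. So $d_nt_{B,1}\in\cS$ for all $B$, and $d_n\in\cM$ by density. By induction, every $d_n(Z)$ is a function of $C$.

Finally, let $Z,Z'$ be conditionally independent copies given $C$. Almost surely $\psi(Z,\cdot)$ and $\psi(Z',\cdot)$ have the same Taylor series at $0$, so they agree on $[0,1)$. Thus $\psi(Z,v)$ has zero variance given $C$, and lies in $\cM$.
\end{proof}

\begin{proof}[Proof of lemma \ref{l:transfer}]
The identity $A=h(Z,\eta)$ involves only functions of $(A,Z)$, so it holds in both structures. Since $C$ is a function of $Z$, $(\tilde\varepsilon,\tilde\eta)\CI Z\mid\tilde U$ implies $(\tilde\varepsilon,\tilde\eta)\CI Z\mid J$. By theorem \ref{th:first}, $\eta$ is a function of $(J,\tilde\eta)$, which gives the independence. This last step is trivial when the structures coincide.

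The map $\psi(z,\cdot)$ carries one law with a positive density to another, so preimages of null sets under it are null. As $\tilde\eta$ has a density given $(Z,\tilde U)$, so does $\eta=\psi(Z,\tilde\eta)$. Hence $\eta$ has a density given $J$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:weights}]
Work in any structure to which lemma \ref{l:transfer} applies, and let $P(dz\mid J)$ be the law of $Z$ given $J$. By lemma \ref{l:core}, for almost every $e$,
\[
\int\phi_{e,a}(z)\,P(dz\mid J)=0\quad\text{for all rational }a,\text{ almost surely}.
\]
Since $P_{\eta,J}\ll\Leb\otimes P_J$, Fubini's theorem allows us to replace $e$ by $\eta$. Also, $\omega(z,\eta)P(dz\mid J)$ is almost surely a finite signed measure, because $\E|\omega(Z,\eta)|<\infty$ and $Z\CI\eta\mid J$. The display says that its image under $h(\cdot,\eta)$ is $\pi$. Therefore
\[
\E[\omega(Z,\eta)b(Y)\mid\tilde\varepsilon,\eta,J]
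=\int\omega(z,\eta)\,b\big(\tilde g(h(z,\eta),\tilde\varepsilon)\big)\,P(dz\mid J)
=\int b(\tilde Y(a))\,\pi(da).
\]
Take expectations. In the true structure this gives \eqref{eq:ipw}. Under assumption \ref{a:reg} it gives the same value in every equivalent structure, since $\omega(Z,\eta)$ is a fixed function of $(A,Z)$. So the signed measure $\int\Pr(Y(a)\in\cdot\,)\,\pi(da)$ is identified, and $\theta_0$ is its first moment.
\end{proof}

\begin{proof}[Proof of corollary \ref{co:nest}]
Take any equivalent structure and omit the tildes. As $F(\cdot,e)\in\cS\subseteq\cL_2(T)$, we have $\eta\CI Z\mid T$, and $(V,T)$ and $(\eta,T)$ determine each other. Given $(\eta,T)=(e,t)$, the law of $A$ is the law $Q_{e,t}$ of $h(Z,e)$ given $T=t$. Put
\[
\omega(Z,e)=\chi(T)\,\frac{d\pi}{dQ_{e,T}}(h(Z,e)),
\]
with value zero where $\chi(T)=0$. Then $\E|\omega(Z,\eta)|=|\pi|(\R)\,\E|\chi(T)|$.

For almost every $e$, $\phi_{e,a}$ is the sum of a multiple of $\chi(T)-1\in\cN$ and an integrable function with mean zero given $T$. Truncating the latter and recentring it given $T$ approximates it in $\cL_1$ by elements of $\cL_2(T)^\perp\subseteq\cN$. So assumption \ref{a:bal} holds, and \eqref{eq:ipw} applies. The weight $\omega(Z,\eta)=\chi(T)\,(d\pi/dP_{A|V,T})(A)$ is the same in every structure.
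\end{proof}

\begin{proof}[Proof of theorem \ref{th:exact}]
\emph{Part 1.} Take any equivalent structure. The variable $J=(\tilde U,C)$ is finite. For $j=(u,c)$,
\[
\Pr(J=j\mid Z)=\tilde p_u(Z)\one\{C=c\}\in\cS,
\]
so this probability equals $\lambda_j^\top s(Z)$ for some vector $\lambda_j$. Define
\[
\tilde\beta(a,e)=\sum_j\lambda_j\,f_{\eta|J}(e\mid j)\,\E[b(\tilde g(a,\tilde\varepsilon))\mid\eta=e,J=j],
\]
using a regular conditional law of $\tilde\varepsilon$. By lemma \ref{l:transfer} and Bayes' rule, $\tilde\beta$ solves \eqref{eq:reg}. Since $\lambda_j^\top\bar s=\Pr(J=j)$, we also have
\[
\E[b(\tilde Y(a))]=\int_0^1\bar s^\top\tilde\beta(a,e)\,de .
\]

Let $\beta$ be any solution of \eqref{eq:reg}, an equation that does not depend on the competing structure. Then $s(Z)^\top(\beta-\tilde\beta)(A,\eta)=0$, so $\Sigma(\beta-\tilde\beta)=0$ holds $P_{A,\eta}$-almost everywhere. By \eqref{eq:span} and the symmetry of $\Sigma$, $\bar s^\top(\beta-\tilde\beta)=0$ holds $|\pi|\otimes\Leb$-almost everywhere. The stated formula therefore holds in every equivalent structure with the same $\beta$. As $b$ is arbitrary, $\theta_0$ is identified.

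\medskip
\emph{Part 2.} Let $p=(p_u)_u$, $\bar p=\E[p(Z)]$ and $\Sigma_p(a,e)=\E[p(Z)p(Z)^\top\mid A=a,\eta=e]$. We have $s=Lp$ for some matrix $L$, and $\operatorname{range}(L\Sigma_pL^\top)=L\operatorname{range}\Sigma_p$. So if the second part of \eqref{eq:span} fails, then $\bar p\notin\operatorname{range}\Sigma_p$ on a set of positive $|\pi|\otimes\Leb$ measure. If the first part fails, we reach the same conclusion by choosing the version of $\Sigma_p$ to be zero on a $P_{A,\eta}$-null set of positive $|\pi|\otimes\Leb$ measure.

Let $x(a,e)$ be the orthogonal projection of $\bar p$ onto $\ker\Sigma_p(a,e)$, multiplied by the sign $(d\pi/d|\pi|)(a)$. Then $|x_u|\le1$, and $x\neq0$ on a set of positive $|\pi|\otimes\Leb$ measure. Since $x^\top\Sigma_px=0$, we have $p(Z)^\top x(A,\eta)=0$ almost surely. As $\eta$ has a positive density given $Z$,
\begin{equation}\label{eq:null}
p(z)^\top x(h(z,e),e)=0\quad\text{for }P_Z\otimes\Leb\text{-almost every }(z,e).
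\end{equation}

Write $\Lambda_u(\cdot\mid a,e,w)=\Pr(Y(a)\in\cdot\,,U=u\mid\eta=e,W=w)$, and set
\[
\tilde\Lambda_u=\Lambda_u+\kappa(a,e,w)\,\bar p_u\,x_u(a,e)\,(\nu_1-\nu_0).
\]
By overlap, $0\le\tilde\Lambda_u\le2\Lambda_u$, and the two measures have equal mass. Keep $h$ and the law of $(Z,U,\eta,W)$. Let $\tilde\varepsilon=(\eta,W,U,\xi)$, with $\xi$ an independent uniform variable. Let $\tilde g(a,\tilde\varepsilon)$ be the $\xi$-quantile of $\tilde\Lambda_U(\cdot\mid a,\eta,W)$ normalised to mass one. This structure satisfies assumptions \ref{a:cc} and \ref{a:mono}, and its target is integrable.

In the original structure, $(Z,\eta,W,Y)$ has the law
\[
P_Z(dz)\,P_{\eta,W}(de,dw)\sum_u\frac{p_u(z)}{\bar p_u}\Lambda_u(dy\mid h(z,e),e,w).
\]
By \eqref{eq:null}, replacing $\Lambda_u$ by $\tilde\Lambda_u$ leaves this law unchanged. So the structures are equivalent. Their targets differ by
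\[
\int y\,(\nu_1-\nu_0)(dy)\cdot\int\E\big[\kappa(a,\eta,W)\,\|x(a,\eta)\|^2\big]\,|\pi|(da)\ \ne\ 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of corollary \ref{co:one}]
Here $(A,\eta)$ determines $Z$, so $\Sigma(A,\eta)=s(Z)s(Z)^\top$. Since $1\in\cS$, some linear functional equals one at both $s(Z)$ and $\bar s$. So $\bar s\in\operatorname{range}\Sigma(A,\eta)$ forces $s(Z)=\bar s$, an event of probability zero. Thus \eqref{eq:span} fails, and part 2 of theorem \ref{th:exact} applies.
\end{proof}

\begin{proof}[Proof of proposition \ref{pr:counter}]
Let $U\in\{0,1\}$ and $Z=(X,T)$, where $T=p_1(Z)$ is uniform on $\{\frac14,\frac12,\frac34\}$. Given these three values, let $X$ be supported on $\R$, $(0,\infty)$ and $(-\infty,0)$ respectively, with a positive density there. Let $\eta\CI Z\mid U$. Given $U=0$, $\eta$ is uniform. Given $U=1$, its density is $\frac12$ on $(0,\frac12]$ and $\frac32$ on $(\frac12,1)$. Put $W=\one\{\eta>\frac12\}$ and $A=X+\eta$. Let $Y(a)=\varepsilon$ be an independent standard normal variable, and let $\pi$ be uniform on $(0,1)$.

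Assumptions \ref{a:cc} and \ref{a:mono} hold, and $\cS$ is spanned by $1$ and $T$. The pair $(A,\eta)$ has a positive density, and given almost any of its values two values of $T$ are possible. So $\Sigma$ is nonsingular and \eqref{eq:span} holds.

Now subtract $d(v)=v(\frac12-v)_+/2$ from the distribution function of $\eta$ given $U=1$, and call the new disturbance $\tilde\eta$. Its density is still positive. Put
\[
\psi(t,v)=v-\frac{t\,d(v)}{1-t/2},\qquad A=X+\psi(T,\tilde\eta),\qquad W=\one\{\tilde\eta>\tfrac12\}.
\]
Given $Z$, $\psi(T,\tilde\eta)$ has the same law as $\eta$, and it exceeds $\frac12$ exactly when $\tilde\eta$ does. So this structure is equivalent to the first. It satisfies both assumptions, and its outcomes overlap.

For $v\in(0,\frac12)$, $\psi(t,v)$ is strictly decreasing in $t$. If $\psi(\frac34,v)<a<\psi(\frac12,v)$, then $(A,\tilde\eta)=(a,v)$ forces $T=\frac14$, whereas $\E[T]=\frac12$. So \eqref{eq:span} fails in the second structure. By part 2 of theorem \ref{th:exact}, the target is not constant across equivalent structures.
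\end{proof}

\subsection*{Section 4.3 proofs}

\begin{proof}[Proof of theorem \ref{th:mte}]
Let $Y^e=Y(0)+(Y(1)-Y(0))\one\{\eta\le e\}$ and $M(e)=\E[Y^e]$. The function
\[
\E[Y^e\mid Z=z]=\sum_up_u(z)\,\E[Y^e\mid U=u]
\]
is continuous in $(z,e)$, and lies in $\cS$ for each $e$. Evaluating it at $e=\rho(z)$ gives the continuous version of $\E[Y\mid Z=z]$. Likewise $\E[A\mid Z=z]=F(z,\rho(z))$.

If $\bar s=\sum_i\lambda_is(z_i)$, then $\E[x(Z)]=\sum_i\lambda_ix(z_i)$ for every $x\in\cS$. Applying this to $F(\cdot,e)$ and $\E[Y^e\mid Z=\cdot\,]$ proves \eqref{eq:mte} whenever all the $z_i$ lie in $\{\rho=e\}$.

Now take an equivalent structure, and define $\Gamma$, $\tilde\Gamma$ and $D$ as in \eqref{eq:det}. That construction does not use strict monotonicity. The probabilities $\Pr(A=1,W\in B_j\mid Z=z)$ agree in the two structures, so
\[
\Gamma(\rho(z))s(z)=\tilde\Gamma(\tilde\rho(z))s(z)
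\]
on the support of $Z$. Hence $D(e,\tilde\rho(z))=0$ for $z\in L_e$.

The analytic function $D(\cdot,0)=\det\Gamma(\cdot)$ tends to $1$ at $1$, so it has only countably many zeros. For every other $e\in I$, $D(e,\cdot)$ has only countably many zeros. By connectedness, $\tilde\rho$ equals a constant $v$ on $L_e$. Apply \eqref{eq:mte} in both structures, with the same $z_i$ and $\lambda_i$. The first equation gives $v=e$, and the second then gives $\tilde M(e)=M(e)$.

By continuity, $\tilde M=M$ on the closure of $I$. It remains to note that $M'=\mathrm{MTE}$ almost everywhere, and that $M(1)-M(0)$ is the average treatment effect.
\end{proof}

\subsection*{Section \ref{sec:ex} proofs}

Write $n(\cdot\,;v)$ for the $N(0,v)$ density.

\begin{proof}[Proof of corollary \ref{co:lin}]
Normal densities with distinct means are linearly independent, so $W$ is complete for $U$. By Bayes' rule,
\[
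p_u(z)\propto\bar p_u\exp(\gamma_u^\top z-\|\gamma_u\|^2/2).
\]
As the $\gamma_u$ are not collinear, the ratios of the $p_u(z)$ determine $z$. So every sufficient index determines $Z$.

Let $\eta^*=\alpha_U+\upsilon W+\varepsilon_A$. The function
\[
x\mapsto\Pr(\eta^*\le x,W\in B\mid U=u)=\int_B\Phi(x-\alpha_u-\upsilon w)\,n(w-\mu_u;1)\,dw
\]
is entire, since $\Phi$ is entire and bounded on horizontal strips. The distribution function of $\eta^*$ has a positive derivative, and hence an analytic inverse. So assumption \ref{a:reg}(a) holds for $\eta=F_{\eta^*}(\eta^*)$. In the binary case, use $\eta=F_{-\eta^*}(-\eta^*)$ and $\rho(z)=F_{-\eta^*}(\zeta^\top z)$ instead.

Consider a line $z_0+t\zeta^\perp$ orthogonal to $\zeta$. Along it, the $p_u$ are nonzero multiples of $\exp(t\gamma_u^\top\zeta^\perp)$ divided by a common denominator. The exponents are distinct, so these functions are linearly independent. Therefore $s(z)$ spans $\R^r$ along every such line.

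If $A=A^*$, then $(A,\eta)$ has a positive density, and given $(A,\eta)$ the instruments have a positive density on one such line. So $\Sigma$ is nonsingular and \eqref{eq:span} holds. In the binary case these lines are the sets $\{\rho=e\}$, and theorem \ref{th:mte} applies with $I=(0,1)$.
\end{proof}

\begin{proof}[Proof of corollary \ref{co:cont}]
The mean and variance of $U$ given $Z$ determine $Z$, which proves the first claim. The proxy is complete because the normal characteristic function has no zeros.

Define $\eta$ by $\operatorname{logit}\eta=\tanh W+\varepsilon_A$, so that $h(z,e)=z_2+\operatorname{logit}e$. With $k=\exp(\tanh w)$,
\[
f(e\mid u,w)=\frac{k}{(e+(1-e)k)^2}.
\]
As $k$ stays in a compact subset of $(0,\infty)$, the holomorphy and the bounds in assumption \ref{a:reg}(c) hold. Its completeness condition holds because $f(0\mid u,w)=1/k$ does not depend on $u$.

Let $\dot\pi$ be the density of $\pi$, and define
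\[
\nu(z_1\mid z_2)=\E\big[n(z_1;\,2+\sigma^2(Z_2)-\sigma^2(z_2))\big],\qquad
\omega(z,e)=\frac{\dot\pi(h(z,e))}{n(z_2;1)}\cdot\frac{\nu(z_1\mid z_2)}{n(z_1;2)} .
\]
The variances in $\nu$ lie in $(1,3)$, so $\nu\le\sqrt3\,n(\cdot\,;3)$ and $\omega(\cdot,e)\in\cL_2(Z)$. For every $z_2$,
\[
\int\nu(z_1\mid z_2)\,n(u-z_1;\sigma^2(z_2))\,dz_1=\E\big[n(u;2+\sigma^2(Z_2))\big],
\]
which is the density of $U$ at $u$. Bayes' rule now gives
\[
\E[\omega(Z,e)\one\{h(Z,e)\le a\}\mid U]=\pi((-\infty,a]),\qquad \E[|\omega(Z,e)|\mid U]=|\pi|(\R).
\]
By lemma \ref{l:space} and $\eta\CI Z\mid U$, assumption \ref{a:bal} holds.
\end{proof}

\end{document}
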